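\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\Tree}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cP}{\mathsf P}
\newcommand{\cG}{\mathsf G}
\newcommand{\cM}{\mathsf M}
\newcommand{\cR}{\mathsf R}
\newcommand{\cE}{\mathsf E}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Nash}{E}

\title{A Square-Root Law for Learning a Pure Equilibrium\\ of a Simulation-Based Potential Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
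The utilities of a simulation-based game are expectations over a random condition whose distribution is unknown. We ask how many sampled conditions are needed to learn one pure $\epsilon$-equilibrium of an $n$-agent potential game with bounded utilities. Methods based on uniform approximation need a number linear in $n$, and we show that this is unavoidable when the goal is to learn all equilibria. For one equilibrium, with polynomially many strategies per agent and any sufficiently small fixed $\epsilon$, the worst-case answer is $\sqrt n$ up to logarithmic factors. The upper bound is attained in polynomial time by randomized best-response dynamics that reuse their sample. Our main result is the lower bound. It holds for learners that know the simulator and have unlimited computation and simulator calls. The hard games are congestion games with random costs and exponentially many facilities. The same law holds with two strategies per agent, at accuracy $\epsilon=\Theta(1/\log n)$.
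\end{abstract}

\section{Introduction}

To analyze a game is to predict how it will be played, usually by finding an equilibrium. In empirical game-theoretic analysis (EGTA), the utilities needed for this prediction are not given. A simulator takes a strategy profile and a \textbf{condition}, such as a day's weather or demand, and returns the agents' utilities. The game of interest is the average over conditions. A condition, once observed, can be replayed at any number of profiles, but observing a new one may require collecting data. The number of conditions that a method needs is its \textbf{data complexity}~\cite{CMAG22}.

Areyan Viqueira, Cousins, Upfal and Greenwald~\cite{ACUG19} formalized this model and learned equilibria by estimating all utilities at once. With $n$ agents and $k$ strategies each, there are $nk^n$ utilities. Correcting for that many comparisons costs order $n\log k$ conditions at constant accuracy. They proposed Rademacher averages to lower this cost when the noise is favorable, and they tested their algorithms by learning pure equilibria of congestion games.

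This paper asks how much of that cost is inherent for such games. Checking whether a given profile is an approximate equilibrium takes only $O(\log nk)$ conditions. Finding one by best-response dynamics, with fresh conditions at each step, takes $O(n\log nk)$. Between checking and finding there is thus an exponential gap, which we close up to logarithmic factors. For potential games with utilities in $[-\frac12,\frac12]$ and constant failure probability, we prove the following.

\begin{enumerate}
\item Learning \emph{all} pure equilibria, in the sense of~\cite{ACUG19}, requires $\Omega(n\log k)$ conditions in the worst case (Observation~\ref{obs:all}).
\item \emph{One} pure $\epsilon$-equilibrium can be learned from $O(\sqrt n\,\epsilon^{-5/2}\log nk)$ conditions, in polynomial time (Theorem~\ref{thm:upper}).
\item For $\epsilon$ below an absolute constant and $k=O(n^2\log^2n)$, every learner needs $\Omega(\sqrt n/(\epsilon\log^3n))$ conditions in the worst case to learn one pure $\epsilon$-equilibrium (Theorem~\ref{thm:lower}). For $k=2$ and a suitable $\epsilon=\Theta(1/\log n)$, it needs $\Omega(\sqrt n/\log^{7/2}n)$ (Theorem~\ref{thm:binary}).
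\end{enumerate}

The third item is our main result. It shows that no concentration inequality, pruning rule, or amount of simulation can bring the worst-case data complexity much below $\sqrt n$. Since pure equilibria are the local maxima of the potential, it is also a lower bound for stochastic local search, that is, for finding an approximate local maximum of the mean of a random Lipschitz function on a product space.

The proof first describes a statistical problem on a tree, in which the learner must find a leaf of a certain kind. It then builds a potential game whose only approximate pure equilibria encode such leaves. The second step is the harder one. The expected potential is linear in the distribution, so wherever a suitable fraction of the conditions favors a move and the rest oppose it, the potential is flat. Flat regions tend to contain approximate equilibria, and a learner can seek them out deliberately. We remove them by arranging that at every profile other than a solution, some deviation is profitable under almost all conditions simultaneously.

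\paragraph{Related Work}
Finite-sample guarantees in EGTA rest mostly on uniform approximation~\cite{Tuyls18,ACUG19}. They have been refined by variance-sensitive bounds and by pruning~\cite{ACG20,CMAG22,MCG22}. Cousins \emph{et al.}~\cite{CMAG22} distinguish data complexity from query complexity, and argue that their algorithm is nearly optimal among those that produce a uniform approximation. The worst-case data bounds in this line of work grow at least linearly in $n$. Outside games, it is known that learning can be possible where uniform convergence fails~\cite{SSSS10}.

Our upper bound is an application of a known idea from adaptive data analysis: a stable mechanism can answer $R$ adaptive questions from about $\sqrt R$ samples~\cite{DFHPRR15,BNSSSU16}. We use the exponential mechanism~\cite{MT07}. Rogers and Roth~\cite{RR14} used noisy best-response dynamics in congestion games for a different purpose, to protect the agents' types.

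Hardt and Ullman~\cite{HU14} and Steinke and Ullman~\cite{SU15} proved lower bounds for answering adaptive questions, the latter of order $\sqrt R$. Their adversary asks questions based on private knowledge of the distribution. Elder~\cite{Elder16} and Nissim \emph{et al.}~\cite{NST23} study models without that advantage, and Livni~\cite{Livni22} studies the questions asked by gradient descent. These results do not apply directly to an equilibrium learner, which chooses its own questions and may output any equilibrium. Section~\ref{sec:tree} does borrow two devices from this literature: coins with random biases, from fingerprinting codes~\cite{Tardos08,BSU17}, and the silencing of a sample whose cumulative score grows too large~\cite{SU15}.

Hardness results for local search and potential games, such as~\cite{JPY88,BDN19}, limit computation or communication. Our learner has no such limits. We use tree codes~\cite{Schulman96} and Lipschitz extension~\cite{McShane34} to turn a tree into a game, and our reduction to two strategies adapts a copying argument from~\cite{JPY88}.

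\paragraph{Outline}
Section~\ref{sec:framework} presents the learning framework and treats the problem of learning all equilibria. Section~\ref{sec:algo} gives the algorithm, and Section~\ref{sec:lower} the lower bound. Two routine proofs are in the appendix.

\section{Learning Framework}\label{sec:framework}

Throughout, $\log$ denotes the logarithm to base two.

\subsection{Basic Game Theory}

A normal-form game $\Gamma$ has agents $1,\dots,n$, strategy sets $S_p$ of size at most $k$, and utilities $u_p:S\to\mathbb R$, where $S=\prod_pS_p$. We assume $n,k\ge2$. We write $d(s,s')$ for the number of agents whose strategies differ in the profiles $s$ and $s'$. Profiles at distance one are \textbf{neighbors}, and Lipschitz constants refer to $d$.

\begin{definition}[Pure $\epsilon$-Equilibrium]
The \textbf{regret} of $s\in S$ is
\[
\Reg(s)=\max_{p}\ \max_{s'_p\in S_p}\ u_p(s'_p,s_{-p})-u_p(s).
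\]
The set of \textbf{pure $\epsilon$-equilibria} is $\Nash_\epsilon(\Gamma)=\{s\in S:\Reg(s)\le\epsilon\}$.
\end{definition}

\begin{definition}[Potential Game]
$\Gamma$ is an (exact) \textbf{potential game} if some $\Phi:S\to\mathbb R$ satisfies $u_p(s'_p,s_{-p})-u_p(s)=\Phi(s'_p,s_{-p})-\Phi(s)$ for all $p$, $s$ and $s'_p$.
\end{definition}

Congestion games are potential games~\cite{Rosenthal73}, and every finite potential game is isomorphic to a congestion game~\cite{MS96}.

\subsection{Empirical Game Theory}

\begin{definition}[Conditional and Expected Games~\cite{ACUG19}]
A \textbf{conditional game} $\Gamma_\X$ specifies utilities $u_p(s;x)\in[-\frac12,\frac12]$ for each condition $x\in\X$. Given a distribution $\D$ on $\X$, the \textbf{expected game} $\Gamma_\D$ has utilities $\Ex_{x\sim\D}[u_p(s;x)]$.
\end{definition}

\begin{definition}[Learner]
A \textbf{learner with $m$ conditions} for $\Gamma_\X$ is a possibly randomized function of $m$ independent draws from $\D$.
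\end{definition}

A learner may depend on $\Gamma_\X$ in any way. In particular, it may evaluate every utility at every profile and every condition. Only $\D$ is unknown to it. Progressive sampling algorithms with a budget of $m$ conditions are special cases.

\subsection{Learning All Equilibria}

Global sampling~\cite{ACUG19} uses $O((n\log k+\log\frac1\delta)/\epsilon^2)$ conditions to produce a set $\hat E$ that satisfies $\Nash_0(\Gamma_\D)\subseteq\hat E\subseteq\Nash_\epsilon(\Gamma_\D)$ with probability $1-\delta$. Its dependence on $n$ and $k$ is optimal, even when all agents have the same utility.

\begin{observation}[All Equilibria Require Linear Data]\label{obs:all}
There is a conditional game with identical utilities for which the following holds. If a learner outputs $\hat E$ with $\Nash_0(\Gamma_\D)\subseteq\hat E\subseteq\Nash_{1/5}(\Gamma_\D)$ with probability at least $\frac12$ for every $\D$, then $m\ge\frac12((n-1)\log k-1)$.
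\end{observation}

\begin{proof}
Agent 1 has strategies $0$ and $1$. Let $q$ range over the $Q=k^{n-1}$ profiles of the other agents. A condition is a vector $x\in\{0,1\}^Q$. The common utility is $0$ at $(0,q)$ and $x_q-\frac12$ at $(1,q)$.

Under $\D_\circ$, the coordinates of $x$ are independent with mean $\frac14$. Let $\D_q$ be $\D_\circ$ conditioned on $x_q=1$. Under $\D_q$, the profile $(1,q)$ is an equilibrium, and every other $(1,q')$ has regret at least $\frac14$. A correct $\hat E$ therefore identifies $q$. Since $\D_q^m\le4^m\D_\circ^m$ pointwise, any rule identifies a uniformly random $q$ with probability at most $4^m/Q$. Hence $4^m\ge Q/2$.
\end{proof}

\begin{remark}
Maximizing the empirical potential also needs linear data. Under $\D_\circ$, with probability at least $1-\exp(-Q4^{-m})$, some coordinate equals $1$ in all $m$ conditions. Every maximizer then has the form $(1,q)$, and so has regret at least $\frac14$.
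\end{remark}

\section{Learning Algorithm}\label{sec:algo}

A \textbf{deviation} is a pair $e=(p,s'_p)$ with $s'_p\in S_p$. There are at most $nk$ of them. The gain of $e$ at profile $s$ under condition $x$ is
\[
g_{s,e}(x)=u_p(s'_p,s_{-p};x)-u_p(s;x)\in[-1,1].
\]
Let $\bar g_{s,e}$ be its expectation and $\hat g_{s,e}$ its average over the sample. Algorithm~\ref{alg:sbr} uses one sample for all of its steps. It randomizes each step so that its trajectory depends only weakly on any single condition.

\begin{algorithm}[htbp]
\caption{Soft Best Response (SBR)}\label{alg:sbr}
\begin{algorithmic}[1]
\State $R\gets\lceil12n/\epsilon\rceil$,\quad $\beta\gets12\ln(nk)/\epsilon$,\quad $m_0\gets\lceil48\beta\sqrt R/\epsilon\rceil$
\State Draw $x_1,\dots,x_{m_0}$ from $\D$, and let $s^0$ be a fixed profile
\For{$t=0,\dots,R-1$}
\State Draw a deviation $e_t$ with probability proportional to $\exp(\beta\hat g_{s^t,e_t})$
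\State Obtain $s^{t+1}$ by applying $e_t$ to $s^t$
\EndFor
\State \Return $s^t$ for a uniformly random $t\in\{0,\dots,R-1\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantees of Soft Best Response]\label{thm:upper}
Suppose that $\Gamma_\D$ is a potential game, and let $\epsilon,\delta\in(0,1)$. The output of SBR has expected regret at most $\epsilon/4$. Consequently, a pure $\epsilon$-equilibrium of $\Gamma_\D$ can be learned with probability $1-\delta$ from
\[
O\!\left(\sqrt n\,\epsilon^{-5/2}\log(nk)\log(2/\delta)\right)
\]
conditions, with time and simulator calls polynomial in $n$, $k$, $1/\epsilon$ and $\log(2/\delta)$.
\end{theorem}

\begin{proof}
Changing one condition changes each $\hat g_{s,e}$ by at most $2/m_0$. The log-likelihood ratio between the two laws of a single step then ranges over an interval of length at most $4\beta/m_0$. By Hoeffding's lemma, their relative entropy is at most $2\beta^2/m_0^2$. By the chain rule and Pinsker's inequality, the law of the trajectory $\Pi=(e_0,\dots,e_{R-1})$ changes in total variation by at most $\tau=\beta\sqrt R/m_0\le\epsilon/48$.

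Let $g_\Pi:\X\to[-1,1]$ be any function determined by the trajectory. Let $\Pi^j$ be the trajectory obtained when $x_j$ is replaced by an independent draw. Then $\Ex[g_\Pi(x_j)]$ is within $2\tau$ of $\Ex[g_{\Pi^j}(x_j)]=\Ex[\bar g_\Pi]$. Averaging over $j$ gives
\begin{equation}\label{eq:stable}
\bigl|\Ex[\hat g_\Pi]-\Ex[\bar g_\Pi]\bigr|\le2\tau .
\end{equation}

Given the sample and $s^t$, the mean of $\hat g_{s^t,e_t}$ is at least $\max_e\hat g_{s^t,e}-\ln(nk)/\beta$, by the Gibbs variational principle. Apply~\eqref{eq:stable} once to $e_t$, and once to the deviation that is best at $s^t$ in $\Gamma_\D$. This gives
\[
\Ex[\bar g_{s^t,e_t}]\ge\Ex[\Reg(s^t)]-\ln(nk)/\beta-4\tau\ge\Ex[\Reg(s^t)]-\epsilon/6 .
\]
The gains $\bar g_{s^t,e_t}$ sum to $\Phi(s^R)-\Phi(s^0)$, which is at most $n$ because $\Phi$ is $1$-Lipschitz. The expected regret of the output is therefore at most $n/R+\epsilon/6\le\epsilon/4$.

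For the second claim, run SBR independently $I=\lceil\log(2/\delta)\rceil$ times. By Markov's inequality, some output has regret at most $\epsilon/2$, except with probability $\delta/2$. By Hoeffding's inequality, $\lceil32\ln(4Ink/\delta)/\epsilon^2\rceil$ fresh conditions estimate the regrets of all $I$ outputs to within $\epsilon/4$, except with probability $\delta/2$. Return the output with the least estimated regret.
\end{proof}

\section{Limits of Learning}\label{sec:lower}

We now show that the factor $\sqrt n$ is necessary, up to logarithms.

\begin{theorem}[Lower Bound for One Pure Equilibrium]\label{thm:lower}
There are absolute constants $\epsilon_0,c_0>0$ such that, for every sufficiently large $n$, some conditional game $\Gamma_\X$ with $n$ agents, $O(n^2\log^2n)$ strategies per agent and finite $\X$ has the following properties.
\begin{enumerate}
\item Every condition yields a potential game. Hence every $\Gamma_\D$ is a potential game.
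\item For every $\epsilon\in(0,\epsilon_0]$ and every learner with $m\le c_0\sqrt n/(\epsilon\log^3n)$ conditions, there is a distribution $\D$ under which the learner's output lies in $\Nash_\epsilon(\Gamma_\D)$ with probability at most $\frac15$.
\end{enumerate}
\end{theorem}

We may assume $n=2T$, since an agent who affects no utility can always be added. We take $T$ to be large and set
\[
\eta=10^{-5},\qquad \sigma=500\sqrt T,\qquad b=\lceil3T\ln T/\eta\rceil,\qquad J=26\log T+12,\qquad H=J(4+\log T).
\]
Note that $9T/(4\sigma^2)\le\eta$. We make no attempt to optimize constants.

\subsection{Censored Conditions on a Tree}\label{sec:tree}

Let $\Tree$ be the complete $b$-ary tree of depth $T$. We write $|v|$ for the depth of $v$, and $a\preceq v$ if $a$ is $v$ or an ancestor of $v$.

Give each non-root node $w$ a \textbf{bias} $\theta_w\in[0,1]$. A \textbf{labeling} $y$ consists of independent bits $y_w$ with means $\theta_w$. The score of a node and its expectation are
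\[
Z_y(v)=\sum_{w\preceq v}(3y_w-2),\qquad z(v)=\sum_{w\preceq v}(3\theta_w-2),
\]
where the sums omit the root. A \textbf{condition} is a labeling in which $y_w$ has been deleted whenever some strict ancestor $a$ of $w$ has $|Z_y(a)|\ge2H\sigma$. Let $\D_\theta$ be its distribution.

Call a leaf $v$ \textbf{balanced} if $|z(v)|<4J\sigma$. To find one, a learner must locate a path whose average bias is about $\frac23$.

\begin{lemma}[Balanced Leaves Are Hard to Find]\label{lem:stat}
There is an absolute constant $c_1>0$ with the following property. Let the biases be independent and uniform on $[0,1]$. Let the leaf $\hat v$ be any randomized function of $m\le c_1\sqrt T/\log^3T$ draws from $\D_\theta$. Then $\hat v$ is balanced with probability at most $\eta$.
\end{lemma}

\begin{proof}
Which bits are deleted is determined by the bits that are kept. The likelihood of a condition is therefore the product of $\theta_w^{y_w}(1-\theta_w)^{1-y_w}$ over its kept bits. Given the sample, the biases are thus independent and beta distributed. If $\kappa$ conditions keep the bit at $w$, and $h$ of these bits equal one, then
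\begin{equation}\label{eq:post}
\Ex[3\theta_w-2\mid\text{sample}]=3\,\frac{h+1}{\kappa+2}-2=\frac{(3h-2\kappa)-1}{\kappa+2}.
\end{equation}

Fix the sample and any leaf $v$, with path $v_0,\dots,v_T$. Let $\kappa_t$ be the number of conditions that keep the bit at $v_t$. The weights $\omega_t=1/(\kappa_t+2)$ are nondecreasing in $t$. Condition $i$ keeps the bits on this path up to some depth $t_i\ge1$. Its scores $Z^i_t$ along the path satisfy $Z^i_0=0$ and $|Z^i_t|\le W:=2H\sigma+2$ for $t\le t_i$. By~\eqref{eq:post},
\[
\Ex[z(v)\mid\text{sample}]=\sum_{i=1}^m\sum_{t=1}^{t_i}\omega_t\,(Z^i_t-Z^i_{t-1})-\sum_{t=1}^T\omega_t .
\]
Summation by parts bounds the inner sum by $2W\omega_{t_i}$. Order the conditions so that $t_1\ge t_2\ge\cdots$. Then $\kappa_{t_i}\ge i$, and hence
\[
\Ex[z(v)\mid\text{sample}]\le2W\ln(m+2)-\frac{T}{m+2}.
\]
Since $W=O(\sqrt T\log^2T)$, the right side is at most $-(4J+1)\sigma$ when $c_1$ is small enough and $T$ is large.

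The posterior variance of $z(v)$ is at most $9T/4$. By Chebyshev's inequality, $v$ is balanced with posterior probability at most $9T/(4\sigma^2)\le\eta$. This holds for every sample and every leaf, so it holds for $\hat v$.
\end{proof}

We need two more facts about this model. Call $\theta$ \textbf{rich} if every internal node has a child with bias at least $1-\eta$ and a child with bias at most $\eta$. For uniform biases and large $T$,
\begin{equation}\label{eq:rich}
\Pr[\theta\text{ is not rich}]\le2b^Te^{-\eta b}\le2e^{-T\ln T}.
\end{equation}
Call $y$ \textbf{typical at $v$} if $|Z_y(a)-z(a)|\le\sigma$ for all $a\preceq v$. By Kolmogorov's maximal inequality, for every $\theta$ and $v$,
\begin{equation}\label{eq:typical}
\Pr[y\text{ is not typical at }v]\le\eta .
\end{equation}

\subsection{Rewards and Exits}\label{sec:rewards}

We next reward paths whose score stays near zero. It would be natural to pay $+1$ per step until a condition is censored and $-1$ afterwards. The expected reward would then be flat wherever half of the distribution has been censored, and a learner could stop there. Instead, we let a large score trigger a temporary penalty whose duration is exponential in the score. Conditions will disagree about when the penalty ends. Wherever they do, they will agree that some ancestor has a much larger reward than the current node.

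A \textbf{score function} is a map $Z:\Tree\to\mathbb R$ that vanishes at the root and changes by at most $2$ along each edge. Both $Z_y$ and $z$ are score functions. The \textbf{level} of $v$ is
\[
\ell_Z(v)=\min\left\{H,\ \max\left\{\frac{|Z(v)|}{\sigma},\ \max_{a\preceq v}\frac{|Z(a)|}{\sigma}-H\right\}\right\}.
\]
The following properties are immediate.
\begin{itemize}
\item The level vanishes at the root and changes by at most $2/\sigma$ along each edge.
\item If $\ell_Z(v)<H$, then $|Z(v)|/\sigma\le\ell_Z(v)$.
\item If $|Z(a)|\le H\sigma$ for all $a\preceq v$, then $\ell_Z(v)=|Z(v)|/\sigma$.
\item If $|Z(a)|\ge2H\sigma$ for some $a\preceq v$, then $\ell_Z(v)=H$.
\end{itemize}
By the last property, $\ell_{Z_y}$ does not depend on the deleted bits. Everything that we define from it is therefore a function of the condition alone.

\begin{definition}[Reward]
The edge from $v$ to its child $w$ is \textbf{penalized} for $Z$ if
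\begin{enumerate}
\item[(P1)] $\ell_Z(v)\ge2$ and $\ell_Z(w)>\ell_Z(v)-1/\sigma$, or
\item[(P2)] $\ell_Z(a)\ge J\bigl(4+\log(|w|-|a|)\bigr)$ for some $a\preceq v$.
\end{enumerate}
A penalized edge is worth $-55$, and any other edge is worth $1$. The \textbf{reward} $\phi_Z(v)$ is the total worth of the path from the root to $v$.
\end{definition}

\begin{definition}[Exit]
An \textbf{exit} is a pair $(a,v)$ with $a\preceq v$ whose \textbf{length} $N=|v|-|a|$ is at least $4$. Its \textbf{signal} is $\zeta_Z(a,v)=\max\{\zeta',\zeta''\}$, where
\[
\zeta'=\min\Bigl\{\min_{a\preceq w\preceq v}\ell_Z(w)-2,\ \ \ell_Z(v)-\ell_Z(a)\Bigr\}-J,\qquad
\zeta''=\ell_Z(a)-J(3+\log N).
\]
A node $v$ is \textbf{calm} for $Z$ if $\ell_Z(a)<J\bigl(4+\log(|v|-|a|+1)\bigr)-1$ for all $a\preceq v$.
\end{definition}

\begin{lemma}[Properties of Exits]\label{lem:exit}
Let $Z$ be a score function.
\begin{enumerate}
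\item Every exit satisfies $-N\le\phi_Z(a)-\phi_Z(v)\le55N$. If $\zeta_Z(a,v)>-J$, then $\phi_Z(a)-\phi_Z(v)\ge6N$.
\item If $v$ is not calm for $Z$, then some exit $(a,v)$ has $\zeta_Z(a,v)\ge J-3$.
\item If $y$ is typical at $v$, then $|\ell_{Z_y}(a)-\ell_z(a)|\le1$ for all $a\preceq v$, and $|\zeta_{Z_y}(a,v)-\zeta_z(a,v)|\le2$ for all exits $(a,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
To see 1, suppose that $Q$ of the $N$ edges between $a$ and $v$ are penalized. Then $\phi_Z(a)-\phi_Z(v)=56Q-N$. This gives the first claim, and for the second it suffices to show that $Q\ge N/8$.

If $\zeta'>-J$, the level exceeds $2$ throughout and ends higher than it starts. By (P1), each unpenalized edge lowers it by at least $1/\sigma$. No edge raises it by more than $2/\sigma$. Hence $2Q>N-Q$. If $\zeta''>-J$, then $\ell_Z(a)>J(4+\log(N/4))$. By (P2), the first $\lfloor N/4\rfloor\ge N/8$ edges are penalized.

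To see 2, let $a'\preceq v$ violate the inequality that defines calmness. If $|v|-|a'|\ge4$, the exit $(a',v)$ has $\zeta''\ge J-1$. Otherwise $\ell_Z(v)\ge4J-1-6/\sigma\ge4J-2$. Let $a$ be the deepest ancestor of $v$ with level at most $2J$. Between $a$ and $v$ the level is at least $2J-1$, and $\ell_Z(v)-\ell_Z(a)\ge2J-2$. In particular $|v|-|a|\ge(J-1)\sigma\ge4$. So $(a,v)$ is an exit with $\zeta'\ge J-3$.

Claim 3 holds because absolute values, minima and maxima are $1$-Lipschitz in the supremum norm.
\end{proof}

\begin{lemma}[Progress at Calm Nodes]\label{lem:calm}
Let $\theta$ be rich and let $v$ be calm for $z$. If $v$ is a leaf, it is balanced. Otherwise it has a child $w$ such that $\phi_{Z_y}(w)=\phi_{Z_y}(v)+1$ with probability at least $1-2\eta$.
\end{lemma}

\begin{proof}
Calmness gives $\ell_z(v)<4J<H$, so $|z(v)|<4J\sigma$. This proves the first claim.

Now let $v$ be internal. If $z(v)\le0$, choose a child $w$ with $\theta_w\ge1-\eta$, and call $y_w=1$ the intended bit. Otherwise choose $w$ with $\theta_w\le\eta$, and call $y_w=0$ the intended bit. By~\eqref{eq:typical}, with probability at least $1-2\eta$, the labeling $y$ is typical at $v$ and has the intended bit. Fix such a $y$.

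By calmness and Lemma~\ref{lem:exit}(3), every $a\preceq v$ satisfies $\ell_{Z_y}(a)<J(4+\log(|w|-|a|))\le H$. So (P2) fails, and $\ell_{Z_y}=|Z_y|/\sigma$ on the path to $v$. If $\ell_{Z_y}(v)<2$, then (P1) fails too. Otherwise $|Z_y(v)|\ge2\sigma$, and by typicality $Z_y(v)$ has the sign of $z(v)$. The intended bit then lowers $|Z_y|$ by at least one. It therefore lowers the level by at least $1/\sigma$, and again (P1) fails.
\end{proof}

\subsection{The Conditional Game}\label{sec:game}

Suppose $\theta$ is rich. By these two lemmas, at any node other than a balanced leaf, the expected reward can be raised by stepping to a child or by jumping to an ancestor. In a game with bounded utilities, a long jump must be made by many unilateral deviations. Interpolating the reward linearly along the jump would again create flat regions. We therefore carry out the jump with a chain of agents that either grows or retracts, and that never lacks a profitable move.

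Form a tree $\Tree^+$ by attaching to $\Tree$, for each exit $(a,v)$ of length $N$, a path of $N$ new nodes below $v$. We call it the \textbf{chain} of the exit. The tree $\Tree^+$ has depth at most $2T$, and each node has at most $D=b+T$ children.

We use the following theorem of Schulman~\cite{Schulman96}. The edges of a $D$-ary tree of any depth can be labeled by letters from an alphabet $\Sigma$ of size $O(D^2)$, so that whenever two nodes both lie $j$ levels below their last common ancestor, the two words leading down to them from that ancestor differ in at least $j/2$ places. Fix such letters for $\Tree^+$.

Each of the $2T$ agents plays either a blank $\square$, or a letter of $\Sigma$ in one of five colors: $\cP$ (plain), $\cG$ (grow), $\cM$ (middle), $\cR$ (retract) or $\cE$ (erase). Thus $k=O(T^2\log^2T)$. A profile \textbf{spells} $\nu\in\Tree^+$ if the first $|\nu|$ agents play the letters on the path to $\nu$, in any colors, and the others play $\square$. If $s$ spells $\nu$ and $s'$ spells $\nu'$, and $\nu\wedge\nu'$ is their last common ancestor, then
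\begin{equation}\label{eq:code}
d(s,s')\ge\tfrac12\bigl(\max\{|\nu|,|\nu'|\}-|\nu\wedge\nu'|\bigr).
\end{equation}
In particular, a profile spells at most one node.

\begin{definition}[Valid Profiles]
The set $\V$ consists of the profiles of the following three disjoint types.
\begin{enumerate}
\item[(I)] The profile spells some $\nu\in\Tree^+$. For some $a\preceq\nu$ in $\Tree$, the first $|a|$ letters have color $\cP$ and all other letters have color $\cE$. When $\nu=a$, we denote this profile by $[a]$.
\item[(II)] The profile spells the $r$-th node on the chain of an exit $(a,v)$, where $1\le r\le N$. The first $|v|$ letters have color $\cP$. The colors of the last $r$ letters lie all in $\{\cR,\cM\}$ or all in $\{\cM,\cG\}$.
\item[(III)] The profile arises from one of type II, with $r=N$ and last $N$ colors in $\{\cM,\cG\}$, by giving color $\cE$ to the letters at positions $|a|+1,\dots,|a|+j$, for some $1\le j<2N$.
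\end{enumerate}
\end{definition}

The set $\V$ depends on neither $\theta$ nor the condition. Let $x$ be the condition obtained from $y$, and write $\phi_x=\phi_{Z_y}$ and $\zeta_x=\zeta_{Z_y}$. On profiles of type I, define
\begin{equation}\label{eq:typeI}
\Phi_x(s)=\phi_x(a)-(|\nu|-|a|).
\end{equation}
For an exit $(a,v)$ and $1\le r\le N$, let $f_x(r)$ be the number $\zeta_x(a,v)+26\log r$ clipped to the interval $[-12,2]$. Assign the colors the values
\[
F_\cG(r)=f_x(r),\qquad F_\cM(r)=\frac{f_x(r)}2-3,\qquad F_\cR(r)=-1,\qquad F_\cE(r)=\frac{\phi_x(a)-\phi_x(v)}N-3 .
\]
On profiles of types II and III, with colors $c_1,\dots,c_{|v|+r}$, define
\begin{equation}\label{eq:chain}
\Phi_x(s)=\phi_x(v)+\#\{i\le|v|:c_i=\cE\}+\sum_{i=|v|+1}^{|v|+r}F_{c_i}(r).
\end{equation}
Formula~\eqref{eq:chain} agrees with~\eqref{eq:typeI} at both ends of the exit. At $[v]$, where $r=0$, both give $\phi_x(v)$. When $r=N$ and all $2N$ letters after position $|a|$ have color $\cE$, both give $\phi_x(a)-2N$.

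\begin{lemma}[Bounded Differences]\label{lem:lip}
For every condition $x$, the function $\Phi_x$ is $L_0$-Lipschitz on $\V$, with $L_0=3000$.
\end{lemma}

The proof is in Appendix~\ref{app:lip}. We extend $\Phi_x$ to all profiles by
\begin{equation}\label{eq:extend}
\Phi_x(s)=\max_{s'\in\V}\bigl\{\Phi_x(s')-L_0\,d(s,s')\bigr\}-(L_0+1)\,d(s,\V).
\end{equation}
The first term is McShane's extension, which is $L_0$-Lipschitz and agrees with $\Phi_x$ on $\V$. So $\Phi_x$ is $L$-Lipschitz on $S$, with $L=2L_0+1$. Finally, set
\begin{equation}\label{eq:utility}
u_p(s;x)=\frac{\Phi_x(s)-\Phi_x(\square,s_{-p})}{2L}\in\Bigl[-\frac12,\frac12\Bigr].
\end{equation}
This is a potential game with potential $\Phi_x/(2L)$. Let $\X$ consist of all censored labelings, together with one \textbf{null} condition under which the potential and all utilities are zero.

\subsection{Equilibria of the Expected Game}

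\begin{lemma}[A Nearly Unanimous Deviation]\label{lem:move}
Let $\theta$ be rich, and let $s$ be any profile that is not of the form $[v]$ for a balanced leaf $v$. Then $s$ has a neighbor $s'$ such that
\[
\Pr_{x\sim\D_\theta}\bigl[\Phi_x(s')\ge\Phi_x(s)+1\bigr]\ge1-2\eta .
\]
If $s\in\V$, then $s'\in\V$. In all cases, $\Ex_x[\Phi_x(s')-\Phi_x(s)]\ge\frac12$.
\end{lemma}

\begin{proof}
The last claim follows from the first, since the gain is never below $-L$ and $1-2\eta(L+1)\ge\frac12$. We go through all profiles.

\emph{Invalid profiles.} Move one agent toward a nearest valid profile. By~\eqref{eq:extend}, the gain is at least $(L_0+1)-L_0=1$ for every $x$.

\emph{Type I, with a letter of color $\cE$.} Replace the last letter by $\square$. The gain is $1$ for every $x$.

\emph{Type I, with $s=[v]$.} If $v$ is calm for $z$, then by Lemma~\ref{lem:calm} it is not a leaf, and we move to $[w]$ for the child $w$ given by that lemma. Otherwise, Lemma~\ref{lem:exit}(2) gives an exit $(a,v)$ with $\zeta_z(a,v)\ge J-3$. Append the first letter of its chain, in color $\cG$. If $y$ is typical at $v$, then $\zeta_x(a,v)\ge J-5\ge2$, and the gain is $f_x(1)=2$.

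\emph{Type II, with no letter of color $\cG$.} If some letter has color $\cM$, recolor the leftmost one $\cR$. The gain is $2-f_x(r)/2\ge1$. Otherwise all $r$ chain letters have color $\cR$, and replacing the last one by $\square$ gains $1$. Both statements hold for every $x$.

\emph{Type II, with a letter of color $\cG$ and $r<N$.} Let $\xi=\zeta_z(a,v)+26\log r$. The move will depend only on $\xi$. Suppose that $y$ is typical at $v$, so that $\zeta_x(a,v)+26\log r$ is within $2$ of $\xi$.

If $\xi\le-10$, then $f_x(r)\le-8$. Recolor the leftmost $\cG$ as $\cM$. The gain is $-f_x(r)/2-3\ge1$.

If $\xi>-10$, append the next letter of the chain in color $\cG$. Suppose that $\gamma$ of the existing chain letters have color $\cG$, so that the other $r-\gamma$ have color $\cM$. The gain is
\[
f_x(r+1)+\frac{r+\gamma}{2}\,\bigl(f_x(r+1)-f_x(r)\bigr).
\]
If $f_x(r+1)=2$, this is at least $2$, because $f_x$ is nondecreasing. Otherwise neither value is clipped, since $\zeta_x(a,v)+26\log r>-12$. Then $f_x(r+1)-f_x(r)=26\log(1+1/r)\ge26/r$, and the gain is at least $-12+13=1$.

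\emph{Type II with a letter of color $\cG$ and $r=N$, or type III.} Give color $\cE$ to the first letter after position $|a|$ that does not have it. The result is of type III, or is the type I profile at the far end of the exit. In either case its value is given by~\eqref{eq:chain}. If the letter is at position at most $|v|$, the gain is $1$. Otherwise the gain is $F_\cE(N)-F_\cG(N)$ or $F_\cE(N)-F_\cM(N)$, and we apply Lemma~\ref{lem:exit}(1).
\begin{itemize}
\item If $\zeta_x(a,v)>-J$, then $F_\cE(N)\ge3$, while $F_\cG(N),F_\cM(N)\le2$.
\item If $\zeta_x(a,v)\le-J$, then $f_x(N)=-12$ by the choice of $J$. So $F_\cG(N),F_\cM(N)\le-9$, while $F_\cE(N)\ge-4$.
\end{itemize}
The gain is thus at least $1$ for every $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\epsilon_0=1/(5L)$ and $\rho=\epsilon/\epsilon_0$. Let $\D'_\theta$ draw from $\D_\theta$ with probability $\rho$, and return the null condition otherwise. Suppose that $\theta$ is rich. By Lemma~\ref{lem:move} and~\eqref{eq:utility}, every profile other than $[v]$ for a balanced leaf $v$ has regret at least $\rho/(4L)>\epsilon$ in $\Gamma_{\D'_\theta}$. A successful learner therefore identifies a balanced leaf.

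Now draw the biases uniformly. The positions of the null conditions in the sample are independent of $\theta$. By Markov's inequality, with probability at least $0.9$ the sample has at most $10\rho m$ other conditions. This number is at most $c_1\sqrt T/\log^3T$ if $c_0$ is small enough. Conditioning on the positions and applying Lemma~\ref{lem:stat} and~\eqref{eq:rich}, the learner succeeds with probability at most
\[
0.1+\eta+2e^{-T\ln T}\le\tfrac15 .
\]
This bound is an average over $\theta$, so it holds for some $\theta$.
\end{proof}

\subsection{Congestion Games and Two-Strategy Games}

In a congestion game, each strategy is a set of facilities. An agent pays, for each facility it uses, a cost that depends on the number of users. The standard representation of potential games~\cite{MS96,VBMTF99} applies to all of our conditions at once.

\begin{observation}[Congestion Form]\label{obs:congestion}
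The game of Theorem~\ref{thm:lower} is a congestion game with fixed facilities and strategies, in which only the costs depend on the condition. There are exponentially many facilities. The costs are nondecreasing in the load, and some are negative.
\end{observation}

\begin{proof}
Let $\Psi_x=\Phi_x/(2L)$, and let $B$ bound $|\Psi_x|$ for all $x$. For each profile $q$, create a facility that agent $p$ uses exactly when $s_p=q_p$. It costs $B-\Psi_x(q)$ at load $n$ and $0$ at smaller loads. For each $p$ and $q_{-p}$, create a facility that $p$ always uses, and that $p'\ne p$ uses exactly when $s_{p'}\ne q_{p'}$. It costs $\Psi_x(\square,q_{-p})-B$ at load $1$ and $0$ at larger loads. At profile $s$, agent $p$ pays $\Psi_x(\square,s_{-p})-\Psi_x(s)=-u_p(s;x)$.
\end{proof}

The large strategy sets can be removed at the price of a logarithmic factor in the accuracy.

\begin{theorem}[Two Strategies per Agent]\label{thm:binary}
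There is an absolute constant $c_2>0$ such that, for every sufficiently large $n$, some conditional game with $n$ agents and two strategies per agent has the following properties. Every condition yields a potential game. For every learner with $m\le c_2\sqrt n/\log^{7/2}n$ conditions, there is a distribution under which it outputs a pure $(c_2/\log n)$-equilibrium with probability at most $\frac15$.
\end{theorem}

The proof is in Appendix~\ref{app:binary}. Theorem~\ref{thm:upper} matches this bound up to logarithmic factors.

\section{Summary and Future Directions}

Consider $n$-agent simulation-based potential games with polynomially many strategies per agent, at a small fixed accuracy. Up to logarithmic factors, the worst-case numbers of conditions needed to check a pure equilibrium, to find one, and to find all of them are $1$, $\sqrt n$ and $n$. Uniform approximation is thus optimal for the last task and quadratically wasteful for the second.

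Three questions remain open here. First, our bounds do not match in $\epsilon$: they lie between $\epsilon^{-1}$ and $\epsilon^{-5/2}$. Second, the lower bound concerns pure equilibria only. Theorem~\ref{thm:upper} also bounds the cost of finding a mixed equilibrium, but we do not know whether mixing lowers that cost. Third, our congestion games have exponentially many facilities. It would be useful to know how the data complexity depends on their number, especially for routing in networks.

\appendix

\section{Proof of Bounded Differences}\label{app:lip}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Fix $x$ and $s,s'\in\V$, and write $d=d(s,s')$.

\emph{Two profiles of type I.} Let $a$ and $a'$ be their nodes in~\eqref{eq:typeI}. Replacing all letters of color $\cE$ by blanks does not increase distances, so $d([a],[a'])\le d$. By~\eqref{eq:code}, the path between $a$ and $a'$ in $\Tree$ has at most $4d$ edges. Hence $|\phi_x(a)-\phi_x(a')|\le220d$. The numbers of letters of color $\cE$ differ by at most $d$. So $|\Phi_x(s)-\Phi_x(s')|\le221d$.

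\emph{Two profiles on one chain.} Fix an exit $(a,v)$. Formula~\eqref{eq:chain} makes sense for every profile that spells $v$ or a node of the chain, with the first $|v|$ colors in $\{\cP,\cE\}$ and the others in $\{\cG,\cM,\cR,\cE\}$. All color values lie in $[-12,52]$. Recoloring a letter therefore changes the formula by at most $64$. Appending a chain letter changes it by at most $52$ if $r=0$, and otherwise by at most
\[
52+26\,r\log(1+1/r)\le90 .
\]
Two such profiles at distance $d$ are connected by $d$ of these operations or their inverses. So~\eqref{eq:chain} is $90$-Lipschitz on them.

\emph{All other pairs.} Let $q(s)$ be the number of letters of $s$ with color $\cG$, $\cM$ or $\cR$. We associate with $s$ a profile $s^\circ$ of type I.
\begin{itemize}
\item If $s$ has type I, let $s^\circ=s$.
\item If $s$ has type II, or type III with $j\le N$, let $s^\circ=[v]$.
\item If $s$ has type III with $j>N$, obtain $s^\circ$ by giving all remaining chain letters the color $\cE$.
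\end{itemize}
In each case $d(s,s^\circ)\le2q(s)$. Since~\eqref{eq:typeI} and~\eqref{eq:chain} agree at both ends of an exit, the previous paragraph gives $|\Phi_x(s)-\Phi_x(s^\circ)|\le180\,q(s)$.

Suppose that $s$ and $s'$ are not both of type II or III on the same chain. We claim that $q(s)\le2d$. This is trivial if $s$ has type I. If $s'$ has type I, it differs from $s$ at every letter counted by $q(s)$. Otherwise the two profiles lie on different chains, and~\eqref{eq:code} gives $d\ge r/2\ge q(s)/2$, where $r$ is the number of chain letters of $s$. By symmetry, $q(s')\le2d$. Hence $d(s^\circ,s'^\circ)\le9d$, and
\[
|\Phi_x(s)-\Phi_x(s')|\le180\cdot4d+221\cdot9d\le3000\,d .\qedhere
\]
\end{proof}

\section{Proof for Two-Strategy Games}\label{app:binary}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
We simulate the valid profiles of Section~\ref{sec:game} with bits. For each $s\in\V$, the move made in Lemma~\ref{lem:move} belongs to a list of at most $D$ valid neighbors of $s$ that depends on neither $\theta$ nor $x$. For $s=[v]$, the list has one entry for each child of $v$ and one for each exit $(a,v)$. For any other valid profile it has at most two entries.

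Encode each strategy by a block of $\lambda=\lceil\log k\rceil$ bits. The new game has one agent for each bit of two \textbf{registers} of $2T$ blocks, one for each of $D$ \textbf{flags}, and one for a \textbf{pointer}. In the resting string $\langle s\rangle$, both registers encode $s\in\V$ and all other bits are $0$. If $s'$ is the $j$-th entry of the list of $s$, we lead from $\langle s\rangle$ to $\langle s'\rangle$ by the following single-bit changes.
\begin{enumerate}
\item Raise flag $j$.
\item Rewrite the second register to $s'$, flipping the differing bits from left to right.
\item Set the pointer to $1$, and then lower the flag.
\item Rewrite the first register to $s'$ in the same way.
\item Set the pointer to $0$.
\end{enumerate}
At most $\Lambda=2\lambda+3$ changes follow the first.

Let $\V'$ consist of the resting strings and all intermediate strings. Each intermediate string determines its target $s'$ and the remaining changes. Indeed, when the pointer is $0$, the first register and the flag determine $s'$. When the pointer is $1$, the second register encodes $s'$. We give $\langle s\rangle$ the target $s$ and no remaining changes. On $\V'$, define
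\[
\Phi'_x=\Phi_x(\text{target})-\frac{\text{number of remaining changes}}{4\Lambda}.
\]

The first register always agrees with the encoding of the target outside a single block. Two strings of $\V'$ at distance $d\ge1$ therefore have targets at distance at most $d+2\le3d$. So $\Phi'_x$ is $(3L_0+1)$-Lipschitz on $\V'$. Extend it and define utilities as in~\eqref{eq:extend} and~\eqref{eq:utility}, with this constant in place of $L_0$ and the bit $0$ in place of $\square$.

Suppose that $\theta$ is rich. A string outside $\V'$ has a deviation that raises every $\Phi'_x$ by at least $1$. An intermediate string has one that raises every $\Phi'_x$ by $1/(4\Lambda)$. At a resting string $\langle s\rangle$, unless $s=[v]$ for a balanced leaf $v$, raising the flag of the move from Lemma~\ref{lem:move} gains at least $\frac12-\frac14$ in expectation. Thus, under $\D_\theta$, every string that does not identify a balanced leaf has regret $\Omega(1/\Lambda)=\Omega(1/\log T)$.

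The game has $4T\lambda+D+1=\Theta(T\log T)$ agents. Given $n$, choose the largest $T$ for which this number is at most $n$, so that $T=\Theta(n/\log n)$, and pad with agents who affect no utility. By Lemma~\ref{lem:stat} and~\eqref{eq:rich}, a learner with at most $c_1\sqrt T/\log^3T=\Theta(\sqrt n/\log^{7/2}n)$ conditions succeeds with probability at most $\frac15$ for some $\theta$.
\end{proof}

\end{document}
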